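# Coalition Size and Reachability of Equilibria in Financial Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In financial network games, banks decide in which order to repay their debts. Hoefer and Wilhelmi showed that, with freely chosen priorities, polynomially many coalitional deviations lead from any state to a strong equilibrium (for minimal clearing, under a consistency condition). We ask how small the coalitions can be if the goal is only a Nash equilibrium.

Single banks do not suffice, under either minimal or maximal clearing. For every $\alpha\ge1$ there is a game with 115 banks and a state from which no sequence of unilateral improvements reaches even an $\alpha$-approximate Nash equilibrium. Deciding whether such improvements can reach a Nash equilibrium is PSPACE-hard, and with $n$ banks they can need $2^{\Omega(n)}$ steps. No priority is fixed in these games. For minimal clearing in networks where every bank on a cycle owes an outside creditor, our bound on the coalition size is tight: coalitions of at most two banks reach a Nash equilibrium from every state in $n(n+1)$ steps, using $O(n)$ priority classes per strategy.

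## 1 Introduction

A bank that cannot meet all its obligations must decide whom to pay first. This decision affects the bank itself, because some of its payments come back along cycles of debt. Clearing games [1] add this choice to the network model of Eisenberg and Noe [4]. The games are remarkably well behaved when banks may split their debts into installments and order them freely. Hoefer and Wilhelmi [8] proved that polynomially many coalitional improvement steps lead from every profile to a strong equilibrium. This holds for maximal clearing, and for minimal clearing if the strategies have a property called reduction consistency.

Each of their steps is carried out by all banks on a cycle, which may be almost the entire network. Yet minimal clearing is meant to describe markets without a coordinator [3, 8]. How much coordination is really needed? Large coalitions are easily seen to be necessary for reaching a strong equilibrium (Example 1). We therefore consider the weaker goal of a pure Nash equilibrium.

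**Results and Contribution.** In Section 3 we show that the convergence theorems of [8] have no unilateral counterpart. Improvements by single banks can be trapped among profiles in each of which some bank could gain an arbitrarily large factor (Theorem 3). It is PSPACE-hard to decide whether an equilibrium can be reached, and the shortest way to one can be exponentially long (Theorem 4). These results hold for both clearing rules and for every suitable set of payment rules within a priority class. They cover all improving deviations, and best responses in particular.

Known games without equilibria restrict the strategies [1, 8, 9]. Here every bank may drop any priority that hurts it. Moreover, a deviating bank can choose its behavior at other asset levels so as to invite such changes by others. Our main tool is a gadget of unrestricted banks that withholds a fee from the money passing through it. None of its members can profit from waiving the fee in any reachable state.

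In Section 4 we show that one partner is enough under minimal clearing, provided that every bank on a cycle has a creditor without debts (Theorem 9). A bank that can improve takes its gain in many small portions. With each portion it recruits another bank, which prepares its priorities for a later joint increase of payments. The games of Section 3 satisfy the assumption, so the required coalition size in this class is exactly two. We do not know whether pairs suffice for maximal clearing or without outside creditors.

**Related Work.** Bertschinger, Hoefer and Schmand [1] introduced clearing games. They proved that optimal strong equilibria exist when single units of money can be ranked, that best responses are NP-hard to compute, and that equilibria can be absent when only whole contracts are ranked. Kanellopoulos et al. [9] study priorities combined with proportional payments. Minimal clearing arises from decentralized payments [3], and Besting et al. [2] compute it in polynomial time for piecewise-linear strategies. To our knowledge, unilateral reachability has not been settled for games with free priorities.

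The closest work is [8]. Its hardness proofs use a senior debt that must be covered before money can pass a bank. Our gadget obtains this effect without fixing a seniority. We also use two familiar arguments: surpluses do not depend on the choice of clearing state [3, 4], and an improvement increases the payments along a cycle [1, 8].

Traps of best-response dynamics were studied as sink equilibria in [7]. Simulating machines by game dynamics is a standard route to PSPACE-hardness [5, 10]. In financial networks, hardness of reachability is known for debt swaps [6], which change the network rather than the strategies.

## 2 Clearing Games

**Games.** We use the model of [8]. There is a directed graph $G=(V,E)$ without loops on $n$ banks. An edge $e=(v,w)$ is a debt of weight $c_e>0$ that $v$ owes to $w$. Bank $v$ has external assets $b_v\ge0$. We write $|x|$ for the $\ell_1$-norm, $x^+$ for the positive part, and $\wedge,\vee$ for the coordinatewise minimum and maximum.

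A *flow* is any vector $0\le g\le c$, and $g_v$ is its restriction to the outgoing edges of $v$. An edge is *saturated* if $g_e=c_e$. The *assets* $u_v(g)$ are $b_v$ plus the incoming flow of $v$. The *surplus* is $s_v(g)=u_v(g)-|g_v|$.

A *strategy* is a nondecreasing map $a_v$ from asset levels $t\ge0$ to vectors $0\le a_v(t)\le c_v$ with $|a_v(t)|=\min\{t,|c_v|\}$. Such a map is continuous. Bank $v$ *follows* $a_v$ in $g$ if $g_v=a_v(u_v(g))$, in which case $s_v(g)=(u_v(g)-|c_v|)^+$. A flow is *feasible* if all banks follow their strategies. The *clearing state* is the least feasible flow under *min-clearing* and the greatest one under *max-clearing*. The utility of a bank is its assets in the clearing state.

We use the Knaster–Tarski theorem in the following form. A monotone self-map $\Phi$ of a compact box has a least fixed point, which is the least $x$ with $\Phi(x)\le x$. The dual statement holds for the greatest fixed point, and both fixed points are monotone in $\Phi$.

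**Thresholds.** A *threshold-$\mathcal M$ strategy* cuts the debts into priority classes by a finite chain of vectors $0\le\tau^1\le\dots\le\tau^{k-1}\le c_v$. The classes are paid one after another, each by a monotone rule from a set $\mathcal M$. The set is *suitable* if it contains a rule for every possible class. We fix any suitable $\mathcal M$.

A strategy *passes through* $p$ if $a_v(|p|)=p$. Any two vectors it passes through are comparable. Conversely, some threshold-$\mathcal M$ strategy passes through any given finite chain. In particular, every *ranking*, which pays whole debts in a strict order, is available. If $v$ follows $a_v$ in $g$, then in $g$ it also follows every other strategy that passes through $g_v$.

**Improvement Steps.** In an *improvement step*, a coalition changes its strategies and each member strictly gains. A profile is a *strong equilibrium* if no such step exists, and a *Nash equilibrium* if none exists for a single bank. It is an *$\alpha$-approximate* Nash equilibrium if no bank can obtain more than $\alpha$ times its utility on its own.

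**Example 1.** Let $v_1,\dots,v_{n-1}$ form a cycle of unit debts. Each of them also owes 2 to a bank $o$ and ranks this debt first. Only $v_1$ has external assets, namely 1. A bank that keeps its ranking pays nothing along the cycle. Hence $v_1$ gains only if all cycle banks deviate, and nobody gains unless $v_1$ deviates. All of them gain by ranking the cycle first. Reaching a strong equilibrium thus requires a coalition of size $n-1$. ∎

**Return Functions.** Let $g,h$ be flows and $T\subseteq V$. Suppose that $g_y\ge h_y$ for all $y\in T$, and that $g\le h$ on all edges entering $T$. Edges inside $T$ cancel when we add up surpluses, so

$$\sum_{y\in T}\big(s_y(g)-s_y(h)\big)\ \le\ -\sum_{e\text{ leaving }T}(g_e-h_e)\ \le\ 0.\tag{1}$$

Fix a bank $v$ and the strategies of all others. For $0\le p\le c_v$, a *$p$-flow* is a flow in which $v$ pays $p$ and all other banks follow their strategies. The least and greatest $p$-flows exist and are monotone in $p$.

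**Lemma 2.** *All $p$-flows give $v$ the same assets $U(p)$. This return function has the following properties.*

*(a) If $p\le p'$, then $0\le U(p')-U(p)\le|p'-p|$. In particular, $U$ is continuous.*

*(b) If $g$ is a $p$-flow, $g'$ is a $p'$-flow and $U(p')>U(p)$, then $g'>g$ on all edges of some cycle through $v$.*

*(c) Under min-clearing, the utility of $v$ is the least $t$ with $U(a_v(t))\le t$, and the clearing state is the least $a_v(t)$-flow. Under max-clearing, the utility is the greatest $t$ with $U(a_v(t))\ge t$.*

*Proof.* Let $g\le g'$ be a $p$-flow and a $p'$-flow. Every $y\ne v$ has $s_y(g')\ge s_y(g)$, and the total surplus is always $\sum_y b_y$. Hence $s_v(g')\le s_v(g)$, that is, $0\le u_v(g')-u_v(g)\le|p'-p|$. Comparing the least and greatest $p$-flows shows that $U$ is well defined. Comparing least flows gives (a).

For (b), call an edge *increased* if $g'_e>g_e$. Let $T$ be the set of banks $y\ne v$ that reach $v$ along increased edges. Some increased edge enters $v$, and this edge leaves $T$. Each $y\in T$ has more assets in $g'$, so $g'_y\ge g_y$ and $s_y(g')\ge s_y(g)$. By (1), some increased edge must enter $T$. By the definition of $T$, it starts at $v$.

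For (c), the feasible flows are exactly the $a_v(t)$-flows with $t=U(a_v(t))$. Apply the Knaster–Tarski theorem to this bounded monotone function of $t$. ∎

## 3 Deviations by Single Banks

Everything in this section holds for min-clearing and for max-clearing. The initial profiles consist of rankings. Deviating banks may use threshold-$\mathcal M$ strategies or even arbitrary strategies.

**Theorem 3.** *For every $\alpha\ge1$ there is a game with 115 banks and a profile from which no sequence of unilateral improvement steps reaches an $\alpha$-approximate Nash equilibrium. One bank has no debts and is a creditor of all the others.*

**Theorem 4.** *Given a game and a profile of rankings, it is PSPACE-hard to decide whether unilateral improvement steps can reach a Nash equilibrium. There are also instances with $n$ banks and integer weights $O(n)$ in which this is possible but takes $2^{\Omega(n)}$ steps.*

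We first describe the gadget and then use it to simulate finite games.

### 3.1 Tolls

Our networks contain a bank $o$ without debts. Every other bank that is not explicitly given a debt to $o$ has an additional unit debt to $o$, initially ranked last.

A *toll of size $L$* consists of two banks $w,w'$ and *collectors* $x_1,\dots,x_L$, all without external assets. Their debts and initial rankings are as follows, where $x_{L+1}=w$.

| Bank | First debt | Second debt |
|---|---|---|
| $w$ | $L$ to $x_1$ | $H$ to $w'$ |
| $w'$ | $L$ to $x_1$ | $H$ to a bank outside the toll (the *exit*) |
| $x_j$ | $1$ to a bank outside the toll (a *fee*) | $2L-j$ to $x_{j+1}$ |

All edges into the toll end at $w$. Their total flow is the *input* $I$, and $H$ will be large enough that always $I\le H$. The flow on the exit is the *output* $R$. The output and the fees paid add up to at most $I$. Every cycle inside the toll contains the *closing edge* $(x_L,w)$.

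The gadget is redundant in two ways. Each of $w,w'$ covers the fees if the other does not, and one collector can waive only one unit.

**Lemma 5.** *Consider a flow in which the banks of a toll follow their strategies, and at most one of them has deviated from its initial ranking.*

*(a) We have $R\le(I-L+1)^+$, and $R\le(I-L)^+$ if no collector has deviated. If $I<L-1$, the closing edge carries nothing.*

*(b) If nobody has deviated and $I\ge L$, then $R=I-L$ and all fees are paid.*

*(c) Suppose nobody has deviated, and either $I>L$, or $I=L$ and the flow is the greatest feasible flow. Then all edges into collectors are saturated, $w$ has assets $I+L$, and $w'$ has assets $I$.*

*Proof.* If the closing edge carries flow, every collector pays something to its successor. Then every collector that has not deviated pays its full fee, which gives (a) in this case. Otherwise, suppose $R>0$. Both $w$ and $w'$ pay towards their second debts, so at least one of them pays $L$ to $x_1$. This money does not come back, and $R\le I-L$.

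If nobody has deviated, no bank receives more than its first two debts. Hence $I$ equals $R$ plus the fees paid. The fees amount to at most $L$, so (a) implies (b).

For (c), if $I>L$ then $R>0$, and both $w$ and $w'$ pay $L$ to $x_1$. This saturates the whole chain of collectors, including the closing edge. If $I=L$, saturate the same edges and put flow $L$ on $(w,w')$. By (b), no flow leaving the toll changes, so the result is feasible. The greatest feasible flow therefore saturates these edges too. In both cases $w$ has assets $I+L$ and pays $I$ to $w'$. ∎

### 3.2 Simulating Finite Games

An *option system* has finitely many *players*, each with its own finite nonempty set of *options*. Each option $\sigma$ has $k_\sigma$ *clauses*, and a clause is a set of options of other players. A *selection* picks one option for each player. An option is *enabled* if each of its clauses contains a selected option. In a *move*, a player switches to an enabled option. A player is *unhappy* if its selected option is not enabled but another of its options is. A selection is *stable* if nobody is unhappy.

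**Construction.** Suppose every clause involves at most $\Delta$ players, and every option of player $v$ occurs in at most $m_v$ clauses. Fix an integer $\Lambda\ge1$ and put

$$S=2\Delta+3,\qquad F_v=Sm_v+4,\qquad H=\Lambda+2\max_vF_v+S\max_\sigma k_\sigma .$$

We write $F=F_v$ when the player is clear. Player $v$ is a bank with external assets $2F+1$. All other banks are *auxiliary* and have no external assets. For each option $\sigma$ of $v$ we add the following.

- There is a toll $A_\sigma$ of size $F$ and a toll $B_\sigma$ of size $F+Sk_\sigma$.
- Player $v$ owes $2F+\Lambda$ to $A_\sigma$. The exit of $A_\sigma$ leads to $B_\sigma$, and the exit of $B_\sigma$ leads to $v$.
- Each clause of $\sigma$ is a bank that owes $S$ to $B_\sigma$.
- Toll $A_\sigma$ owes $S$ of its fees to each clause that contains $\sigma$. Its remaining fees, and all fees of $B_\sigma$, are owed to $o$.

Thus $A_\sigma$ announces that $\sigma$ is in use, and $B_\sigma$ is affordable only if all clauses of $\sigma$ contribute.

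Let $p_\sigma$ be the payment of $v$ to $A_\sigma$, and let $r_\sigma$ be the output of $B_\sigma$. If at most one auxiliary bank has deviated, Lemma 5(a) gives

$$r_\sigma\le(p_\sigma-2F+1)^+,\qquad\text{and}\qquad r_\sigma\le(p_\sigma-2F)^+\ \text{ if no collector has deviated.}\tag{2}$$

Write $a_\sigma(t)$ for the payment to $A_\sigma$ at asset level $t$. A strategy of $v$ *selects* $\sigma$ if

$$a_\sigma(2F+1)>2F\ \text{ under min-clearing},\qquad a_\sigma(2F+1)\ge2F\ \text{ under max-clearing}.$$

It selects at most one option. A profile is *regular* if all auxiliary banks use their initial rankings and every player selects an option. We then call $A_\sigma$ *open* if $\sigma$ is selected, and $B_\sigma$ *open* if $\sigma$ is selected and enabled. All other tolls are *closed*.

A player always has assets at least $2F+1$, so it pays at least $2F$ towards its selected option. By Lemma 5(b), in a regular profile every clause containing a selected option pays its full debt $S$. Consequently,

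$$r_\sigma=p_\sigma-2F\qquad\text{if $\sigma$ is enabled and }p_\sigma\ge2F.\tag{3}$$

Both (2) and (3) hold in all $p$-flows of $v$, whether or not they are feasible.

The next lemma shows that a closed toll is too far from opening for one auxiliary bank to make a difference.

**Lemma 6.** *Start from a regular profile and change the strategy of at most one auxiliary bank, which is not a collector of an open toll. Then in every feasible flow:*

*(a) each player pays at most 2 in total towards its unselected options;*

*(b) each closed toll of size $L$ has input at most $L-2$, so its exit and closing edge carry nothing;*

*(c) a player whose selected option is not enabled has assets $2F+1$.*

*Proof.* A player pays at most its assets, so $\sum_\sigma(p_\sigma-r_\sigma)\le2F+1$, where the sum is over its options. By (2), each term is at least $\min\{p_\sigma,2F-1\}$. The selected option contributes at least $2F-1$, which proves (a).

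If $\sigma$ is not selected, then $A_\sigma$ has input at most $2\le F-2$ and output zero. Hence $B_\sigma$ has input at most $Sk_\sigma$, as required.

Now let $\sigma$ be selected but not enabled, and let $L=F+Sk_\sigma$. One of its clauses contains no selected option and receives at most $2\Delta$ by (a). No collector of $A_\sigma$ has deviated. The input of $B_\sigma$ therefore satisfies

$$I\le(p_\sigma-F)+S(k_\sigma-1)+2\Delta=L+p_\sigma-2F-3 .$$

Lemma 5(a) yields $p_\sigma-r_\sigma\ge\min\{p_\sigma,2F+2\}$. Thus $p_\sigma\le2F+1$ and $I\le L-2$. This proves (b), and (c) follows. ∎

**Lemma 7.** *In a regular profile, no auxiliary bank can improve.*

*Proof.* Let $f$ be the clearing state. An open toll of size $L$ that belongs to $\sigma$ has input at least $L+p_\sigma-2F$. By the definition of selecting, Lemma 5(c) applies to it. Its collectors already receive everything they are owed and cannot improve.

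Suppose another auxiliary bank $y$ improves, and let $f'$ be the new clearing state. Lemma 6 applies to both $f$ and $f'$. By Lemma 2(b), $f'>f$ on a cycle $K$ through $y$.

The cycle avoids $o$. It also avoids every clause bank. If the clause contains a selected option, its edge to a toll is saturated in $f$. Otherwise this edge enters a closed toll $B_\sigma$, from which money leaves only to $o$. Hence $K$ uses no fee edge. By Lemma 6(b), it can neither leave a closed toll nor lie inside one. So $y$ is the bank $w$ or $w'$ of an open toll. Let this toll have size $L$ and belong to option $\sigma$ of player $v$.

We claim that $u_v(f')\le u_v(f)$. If $\sigma$ is not enabled, this follows from Lemma 6(c). Otherwise, let $U$ and $U'$ be the return functions of $v$ before and after the deviation of $y$. For both $t=u_v(f)$ and $t=u_v(f')$, Lemma 6(a) together with (2) and (3) gives

$$U'(a_v(t))\ \le\ a_\sigma(t)+1\ \le\ U(a_v(t)).$$

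Under min-clearing, take $t=u_v(f)$ to get $U'(a_v(t))\le t$. Under max-clearing, take $t=u_v(f')$ to get $U(a_v(t))\ge t$. In either case Lemma 2(c) proves the claim.

It follows that the input of $A_\sigma$ does not increase. By Lemma 5, neither does its output. If $B_\sigma$ is open, its clauses already pay in full in $f$, so its input does not increase either. Let $I$ be the input in $f$ of the toll containing $y$. Then $u_w(f')\le I+L=u_w(f)$. If $y=w'$, then $w$ keeps its ranking, and $u_{w'}(f')\le(u_w(f')-L)^+\le I=u_{w'}(f)$. Thus $y$ has not improved. ∎

**Lemma 8.** *Consider a regular profile.*

*(a) Every unilateral improvement step leads to a regular profile. The selection stays the same or changes by a move.*

*(b) A player that ranks an enabled option first obtains $2F+1+\Lambda$, and no strategy gives it more. In particular, an unhappy player can make any of its moves and gain a factor of $1+\Lambda/(2F+1)$.*

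*(c) If the selection is stable, unilateral improvement steps can reach a Nash equilibrium.*

*Proof.* By Lemma 7, only players can improve. Consider any strategy that gives player $v$ more than $2F+1$. Then $r_\sigma>0$ for some $\sigma$, and (2) shows $p_\sigma-r_\sigma\ge2F$. Since $v$ pays at most its assets, (2) also shows that its other payments total at most 1. By monotonicity, the same holds at asset level $2F+1$. Hence $a_\sigma(2F+1)\ge2F$.

Under min-clearing, equality would give $U(a_v(2F+1))\le2F+1$ by (2), contradicting Lemma 2(c). So the strategy selects $\sigma$ and the new profile is regular. By Lemma 6(c), $\sigma$ is enabled. This proves (a). It also shows that the utility is $2F+1+r_\sigma\le2F+1+\Lambda$.

If $v$ ranks an enabled option first, it selects this option. By (3) and Lemma 6(b), its utility $t$ satisfies $t=1+\min\{t,2F+\Lambda\}$. Thus $t=2F+1+\Lambda$. Together with Lemma 6(c), this proves (b).

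For (c), a player that can improve has an enabled option by (a). By stability, its selected option is enabled, and we let it rank this option first. The selection is unchanged, and by (b) this player never improves again. Repeating this ends in a Nash equilibrium. ∎

### 3.3 Traps and Long Paths

Every selection is represented by a regular profile of rankings. By Lemma 8, a Nash equilibrium is reachable from this profile if a stable selection is reachable by moves of unhappy players. If no sequence of moves reaches a stable selection, then every reachable profile has an unhappy player.

*Proof of Theorem 3.* We use matching pennies. There are two players with options 0 and 1. Option $i$ of the first player is enabled if the second selects $i$. Option $i$ of the second is enabled if the first selects $1-i$. No selection is stable.

Here $\Delta=1$, $S=5$ and $F=9$. Each of the four options contributes tolls with 11 and 16 banks and one clause bank. With the two players and $o$, there are 115 banks. For $\Lambda=19\lceil\alpha\rceil$, every reachable profile has a player that can gain a factor of $1+\Lambda/19>\alpha$. ∎

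*Proof of Theorem 4.* Fix a deterministic one-tape machine that decides a PSPACE-complete language using only the $\ell$ cells of its input. Such a machine exists by padding. Encode configurations as words of length $\ell$ over a fixed alphabet $\Gamma$, so that symbol $j$ of the successor $N(z)$ depends only on $z_{j-1},z_j,z_{j+1}$. Extend this local rule arbitrarily to all words. By adding a bit to the state that flips until acceptance, we may assume that a configuration is a fixed point of $N$ exactly if it is accepting.

There are players $X_1,\dots,X_\ell,Y_1,\dots,Y_\ell$ with options $\Gamma$, and a clock $D$ with options 0 and 1. Options are enabled as follows.

- $Y_j=\gamma$ is enabled exactly if $D=0$ and $N(X)_j=\gamma$.
- $X_j=\gamma$ is enabled exactly if $D=1$ and $Y_j=\gamma$.
- $D=1$ is enabled exactly if $Y=N(X)$.
- $D=0$ is enabled exactly if $X=Y$.

Each condition is a conjunction of constraints on at most four other players. A forbidden combination of options is excluded by the clause consisting of all remaining options of the players involved. Hence we may take $\Delta=4$. The numbers $k_\sigma$ and $m_v$ are $O(\ell)$ for the clock and $O(1)$ for all other players. With $\Lambda=1$, the game has $\Theta(\ell)$ banks and weights $O(\ell)$, and it can be built in polynomial time.

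Let $z^0,z^1,\dots$ be the computation, and start with $X=Y=z^0$ and $D=0$. By induction, every selection reachable by moves has one of the following forms for some $i$:

1. $D=0$, $X=z^i$, and $Y_j\in\{z^i_j,z^{i+1}_j\}$ for all $j$.
2. $D=1$, $Y=z^{i+1}$, and $X_j\in\{z^i_j,z^{i+1}_j\}$ for all $j$.

In the first form, the $Y_j$ can move only to $z^{i+1}_j$, and the clock can switch once $Y=z^{i+1}$. In the second form, the $X_j$ can move only to $z^{i+1}_j$, and the clock can switch once $X=Y$. Such a selection is stable exactly if $X=Y=N(X)$, that is, if $X=Y$ is accepting.

If the machine rejects, no stable selection is reachable. If it accepts, moves of unhappy players advance the computation until the selection is stable. This proves hardness.

For the second claim, use a machine that counts for $2^{\Omega(\ell)}$ steps and then accepts. The word $X$ must pass through every configuration, and each improvement step causes at most one move. ∎

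The additional unit debts to $o$ serve only to match the assumption of the next section. The proofs remain valid without them, and every strategy we prescribe then needs just two priority classes. So the lower bounds also hold for every fixed number $k\ge2$ of classes.

## 4 Deviations by Pairs

We now consider min-clearing. An *outside creditor* of a bank is a creditor that has no debts. It may represent depositors, for example.

**Theorem 9.** *Consider a min-clearing game with threshold-$\mathcal M$ strategies in which every bank on a cycle has an outside creditor. From every profile, a Nash equilibrium can be reached in at most $n(n+1)$ improvement steps by coalitions of size at most two. Each new strategy uses at most $2n$ threshold vectors.*

Let $Z(f)$ be the set of banks that lie on a cycle of edges unsaturated in $f$. By Lemma 2(b), a bank that can improve belongs to $Z(f)$. We will show that $n+1$ steps suffice to shrink this set.

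Because $\mathcal M$ is arbitrary, we do not control payments between thresholds. Our first lemma bounds a flow using only the vectors that the strategies pass through.

**Lemma 10.** *Fix a bank $v$. Let $g$ be a flow such that the strategy of every $y\ne v$ passes through $g_y$, and let $f$ be any $g_v$-flow.*

*(a) If $s_y(g)<0$ for every $y\ne v$ with $g_y\ne c_y$, then $f\le g$.*

*(b) If $s_y(g)\ge0$ for every $y\ne v$, then $f_y\ge g_y$ and $u_y(f)\ge u_y(g)$ hold for $y=v$ and for every $y$ with $s_y(g)>0$.*

*Proof.* The vectors $f_y$ and $g_y$ are comparable for every $y$. For (a), let $T=\{y:|f_y|>|g_y|\}$. Each $y\in T$ has $s_y(f)\ge0>s_y(g)$, so $T$ is empty by (1).

For (b), let $T=\{y:|g_y|>|f_y|\}$. Each $y\in T$ has $f_y\ne c_y$, so $s_y(f)=0\le s_y(g)$. By (1), $s_y(g)=0$ on $T$, and $f=g$ on all edges leaving $T$. The banks named in (b) thus lie outside $T$, and $f\ge g$ on all their edges. ∎

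Such bounds can be made arbitrarily tight. Fix the payments $p$ of $v$ and a number $\varepsilon>0$.

- The *upper approximation* is the greatest flow with $g_v=p$ and $g_y=a_y(u_y(g)+\varepsilon)$ for $y\ne v$. Every $y\ne v$ with $g_y\ne c_y$ has surplus $-\varepsilon$ in it.
- The *lower approximation* is the least flow with $g_v=p$ and $g_y=a_y((u_y(g)-\varepsilon)^+)$ for $y\ne v$. Every $y\ne v$ has nonnegative surplus in it, and positive surplus if it pays anything.

By monotonicity and continuity, as $\varepsilon\downarrow0$ the first decreases to the greatest $p$-flow and the second increases to the least one.

Now fix a profile $a$ with clearing state $f$ and a bank $v$ that can improve. Let $e_0$ be an edge from $v$ to an outside creditor. The flow on $e_0$ influences no other payment. We therefore omit $e_0$ from all flows and paths, and write $q$ for the payments of $v$ on its other edges. Put $\rho(q)=U(q)-|q|$. By Lemma 2(a),

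$$0\le\rho(q)-\rho(q')\le|q'-q|\qquad\text{for }q\le q'.\tag{4}$$

Call $q$ *admissible* if $0<\rho(q)\le c_{e_0}$. Let $\langle q\rangle$ be a strategy that first pays $q$, then $e_0$, and then everything else. For any strategies of the other banks, with $U$ and $\rho$ defined by these strategies, we have:

> $(*)$ If $q$ is admissible and $v$ plays $\langle q\rangle$, its utility is $U(q)$ and the clearing state is the least $q$-flow.

Indeed, for $t\le|q|$ the return exceeds $t$ by at least $\rho(q)$. For $|q|\le t\le|q|+c_{e_0}$ the return equals $U(q)$, which lies in this interval. So $(*)$ follows from Lemma 2(c).

Next we show that $v$ can take its gain in arbitrarily many portions.

**Lemma 11.** *There are admissible vectors $q^0\le q^1\le\cdots$ with $u_v(f)<U(q^0)<U(q^1)<\cdots$.*

*Proof.* Let $u=u_v(f)$. It suffices to find admissible $q'\le q''$ with $u<U(q')<U(q'')$. The segment between them is then admissible by (4), and $U$ is continuous and monotone on it.

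Let $q^{\rm old}$ be the payments of $v$ in $f$. Since $v\in Z(f)$, it spends all its assets. Hence $U(q^{\rm old})=u$ and $\rho(q^{\rm old})\le c_{e_0}$. Let $q^{\rm new}$ be the payments of an improving strategy at asset level $u$. Lemma 2(c) gives $U(q^{\rm new})>u\ge|q^{\rm new}|$. Thus $r=\min\{\rho(q^{\rm new}),c_{e_0}\}$ is positive.

Choose $q$ to minimize $|(q-q^{\rm old})^+|$ over the nonempty compact set

$$Q=\{q:\rho(q)\ge r,\ U(q)\ge U(q^{\rm new})\}.$$

As $U(q)>u$, some edge $e$ has $q_e>q^{\rm old}_e$. Choose $\eta>0$ smaller than $q_e-q_e^{\rm old}$, $r$ and $U(q)-u$, and let $q^-=q-\eta\mathbf 1_e$.

Along the segment from $q^-$ to $q^-\vee q^{\rm old}$, the function $\rho$ starts at a value at least $r$ and ends at a value at most $c_{e_0}$. Let $q'$ be the first point with $\rho(q')\le c_{e_0}$. Then $\rho(q')\ge r$ and $U(q')\ge U(q)-\eta>u$. Its objective value is smaller than that of $q$ by $\eta$, so $q'\notin Q$ and $U(q')<U(q^{\rm new})$. Finally, $q''=q'+\eta\mathbf 1_e$ has $q''_e=q_e$ and is admissible by (4). Since $q''\ge q$, we get $U(q'')\ge U(q^{\rm new})$. ∎

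**Lemma 12.** *At most $n+1$ improvement steps by coalitions of size at most two lead from $a$ to a profile whose clearing state $f^*$ satisfies $Z(f^*)\subseteq Z(f)\setminus\{v\}$. Each new strategy uses at most $2n$ threshold vectors.*

*Proof.* We first define all flows, using the strategies in $a$, and then carry out the steps.

*A cycle through $v$.* Take the vectors of Lemma 11. Let $g^j$ and $\bar g^j$ be the least and greatest $q^j$-flows. Both are nondecreasing in $j$. By Lemma 2(b), $g^{j+1}>\bar g^j$ on some cycle through $v$. One cycle $K=(v,y_1,\dots,y_k)$ occurs for infinitely many $j$. After passing to a subsequence, it occurs for all $j$.

For $j=1,\dots,k$, choose a lower approximation $\ell^j\le g^j$ so close to $g^j$ that

$$u_y(\ell^j)>u_y(g^{j-1})\qquad\text{for all }y\text{ on }K.\tag{5}$$

Put $q=q^k$ and $h=\bar g^k$. All edges of $K$ are unsaturated in $h$.

*The banks to recruit.* Let $W$ be the set of banks reachable from $v$ along edges unsaturated in $h$. Extend $y_0=v,y_1,\dots,y_k$ to an ordering $y_0,\dots,y_m$ of $W$ in which each $y_j$ with $j\ge1$ has an unsaturated incoming edge from an earlier bank.

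Let $M=|E|+1$ and $\delta=M^{-m}$. Define $d_e=M^{-j}$ on the unsaturated outgoing edges of $y_j$, and $d_e=0$ on all other edges. Under $d$, each $y_j$ with $j\ge1$ receives more from earlier banks than it pays in total.

Choose $\gamma_{m+1}>0$ with $h+\gamma_{m+1}d\le c$ and $\gamma_{m+1}|d|<\rho(q)$. Starting from $h+\gamma_{m+1}d$, repeatedly increase the flow along an unsaturated cycle in $W$ until one of its edges is saturated. The final flow $h^*$ has no unsaturated cycle in $W$, and it has the same surpluses as $h+\gamma_{m+1}d$.

For $j=m,m-1,\dots,k+1$, choose an upper approximation $h^j\ge h$ with parameter $\varepsilon_j$, and then $\gamma_j>0$, such that

$$\gamma_j|d|<\varepsilon_j\qquad\text{and}\qquad|h^j+\gamma_jd-h|<\gamma_{j+1}\delta.\tag{6}$$

Then $\gamma_j<\gamma_{j+1}$. On the outgoing edges of banks in $W$ we obtain the chain

$$h\le h+\gamma_{k+1}d\le h^{k+1}+\gamma_{k+1}d\le\dots\le h+\gamma_md\le h^m+\gamma_md\le h^*.\tag{7}$$

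*The new strategies.* For $y\in W\setminus\{v\}$, choose a strategy that passes through $\ell^j_y$ and $g^j_y$ for $j=1,\dots,k$, and through the payments of $y$ in all flows of (7). The former vectors lie on the old strategy and below $h_y$. Hence all these vectors form a chain, of length at most $2m+2\le2n$. Bank $y_j$ adopts its new strategy in step $j$, together with a deviation of $v$. If $y_j$ has no debts, $v$ moves alone.

*Steps $0,\dots,k$.* In step $j$, bank $v$ switches to $\langle q^j\rangle$. It takes step 0 alone, gains, and produces the state $g^0$.

For $j\ge1$, the strategies of the other banks all pass through $g^j$ and $\ell^j$. So $g^j$ is still a $q^j$-flow, and $q^j$ is still admissible. By $(*)$ and Lemma 10(b), the new clearing state lies between $\ell^j$ and $g^j$. The previous one was at most $g^{j-1}$. By (5), both $v$ and $y_j$ gain.

*Steps $k+1,\dots,m$.* We maintain that before step $j$ every bank $y$ has assets less than $u_y(h)+\gamma_j\delta$. This holds for $j=k+1$, because $g^k\le h$.

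In step $j$, bank $v$ switches to $\langle q+\gamma_jd_v\rangle$. The flow $h$ remains a $q$-flow throughout, so $\rho(q)$ is unchanged. By (4), the vector $q+\gamma_jd_v$ is admissible.

Let $d^j$ agree with $d$ on the outgoing edges of $y_0,\dots,y_j$ and be zero elsewhere. The strategies of all banks other than $v$ now pass through both $h+\gamma_jd^j$ and $h^j+\gamma_jd^j$.

In the first of these flows, these banks have nonnegative surplus, and $y_j$ has positive surplus. By Lemma 10(b), each $y\in\{v,y_j\}$ obtains assets at least $u_y(h)+\gamma_j\delta$. For $v$ we use the edge $(y_k,v)$. Thus both banks gain. The second flow satisfies the hypothesis of Lemma 10(a) by the first inequality in (6). It therefore bounds the new clearing state from above, and the second inequality in (6) gives the invariant for $j+1$.

*Step $m+1$.* Bank $v$ switches to $\langle h^*_v\rangle$ alone. In $h^*$, all banks of $W\setminus\{v\}$ have positive surplus and all banks outside $W$ have nonnegative surplus. Lemma 10(b) and (4) give

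$$0<\rho(q)-\gamma_{m+1}|d|\le s_v(h^*)\le\rho(h^*_v)\le\rho(q)\le c_{e_0}.$$

So $h^*_v$ is admissible. Bank $v$ gains, since it obtains at least $u_v(h^*)\ge u_v(h)+\gamma_{m+1}\delta$. By Lemma 10(b), the clearing state satisfies $f^*_y\ge h^*_y$ for all $y\in W$. We have used $m+2\le n+1$ steps.

*Progress.* In $f^*$, no unsaturated cycle lies inside $W$, and every edge leaving $W$ is saturated. The omitted edge $e_0$ lies on no cycle. Hence $Z(f^*)$ is disjoint from $W$.

It remains to show that no payment of a bank outside $W$ has decreased. Define $x_y=f_y$ for $y\in W$ and $x_y=f_y\wedge f^*_y$ otherwise. Then $x\le f$. Also $x\le f^*$ on all incoming edges of banks outside $W$, and these banks have kept their strategies. It follows that $a_y(u_y(x))\le x_y$ for every bank $y$ in the original profile. By Knaster–Tarski, $f\le x$. Thus every cycle that is unsaturated in $f^*$ was already unsaturated in $f$. ∎

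Lemma 12 can be applied at most $n$ times, which proves Theorem 9. The game of Theorem 3 satisfies its assumption, so we obtain the exact coalition size.

**Corollary 13.** *Consider min-clearing games in which every bank on a cycle has an outside creditor, with threshold-$\mathcal M$ strategies and no bound on the number of classes. The least $s$ such that coalitions of size at most $s$ can always reach a Nash equilibrium is $s=2$.*

The proof finances the recruitment from the positive amount $\rho(q)$ that $v$ would otherwise pay to its outside creditor. Under max-clearing, an improving deviation need not leave any such amount. Without an outside creditor, redirecting it may hurt the banks to be recruited. Whether pairs suffice in these two settings remains open.
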